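# Reverse Engineering $\ell_p$ Attacks Without a Signal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** To reverse engineer an adversarial attack is to recover the clean prediction, the attack type and the clean signal from one attacked signal. Existing guarantees assume that clean signals follow a low-dimensional model and that the attack lies in the span of a dictionary. We prove that neither assumption is needed for wide ReLU networks that satisfy an incoherence condition. A gradient attack rearranges the neurons whose preactivations are near zero, and this trace can be read from the attacked signal. One forward and three backward passes suffice for two guarantees. First, the clean output is recovered under every attack that makes up to nearly linearly many value and gradient queries near the signal, even if the attacker knows our algorithm. Second, for $\ell_1$, $\ell_2$ and $\ell_\infty$ projected gradient attacks with unknown budget, step sizes and number of steps, the norm is identified and the perturbation is recovered with vanishing relative error. The signal may be pure noise. We verify the condition for deep Gaussian networks and for networks trained near such an initialization. We also show that recovery is impossible for smooth activations or after a single distant query, and that it cannot be made exact.

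## 1 Introduction

Gradient methods such as FGSM [10] and projected gradient descent (PGD) [11, 12, 20] change the prediction of a neural network by adding a small perturbation $\delta$ to its input $x\in\mathbb R^n$. Thaker, Giampouras and Vidal [17] asked when this process can be reversed. Given only the network and $x'=x+\delta$, can one find the clean label, the norm used by the attacker, and $x$? They give conditions for recovery when $x$ lies in a union of subspaces and $\delta$ is a combination of stored attacks. Their later work replaces the subspaces with a generative network and keeps the attack dictionary [18].

In this paper we answer the question for the attacks as they are actually computed, with no model of the signal. The information comes from the kinks of the attacked network.

**Challenges.** There are three obstacles.

1. Without a signal model, $x'$ is itself a possible clean signal. Any evidence of an attack must lie in the position of $x'$ relative to the network.
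2. An attack crosses many linear regions of the network, and each step depends on the earlier crossings. The $\ell_1$ and $\ell_\infty$ attacks also apply discontinuous maps to the gradient.
3. Attacks in different norms can have the same effect on the output, so measuring that effect does not identify the norm.

**Paper contributions.** We work with fully connected ReLU networks of fixed depth and width proportional to $n$. The weights are arbitrary subject to a regularity condition. The last hidden biases carry a little noise, and the input space has a generic orientation.

First, we show that local attacks reveal their own effect on the output. A weighted count of the neurons near their kinks at $x'$ estimates $f(x')-f(x)$. This holds for every algorithm that makes $T$ queries within distance $r$ of $x$, provided $Tr^2\le n^{1-\gamma}$ for some $\gamma>0$ (Theorem 5.1). In our normalization, $r$ of order one already fools a Gaussian network.

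Second, we show that these neurons remember the side from which they approached their kinks, even after PGD has reached its budget. This identifies the norm and gives the perturbation up to a relative error $n^{-c}$ (Theorem 5.2).

Third, we prove the regularity condition for Gaussian and lazily trained networks (Proposition 3.4).

Finally, we show that the kinks, the locality of the queries and the nonzero error are all necessary, whatever algorithm is used (Proposition 5.4).

## 2 Related Work

**Reverse engineering of attacks.** The closest guarantees are those of [17, 18]. In [17], the attack dictionary is justified by assuming that a training point shares a linear region with the test point. The convergence result of [18] assumes a local error bound. Learned reverse engineering has been studied empirically [9], and Choi, Alfeld and Ma [7] prove that the parameters of an attacker are not identifiable for linear models. We know of no earlier guarantee for recovering the attack type or the signal without a signal model.

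**Detection and correction.** Roth, Kilcher and Hofmann [15] observed that logits respond to added noise differently at attacked and at clean inputs, and they used this to correct predictions in experiments. Their statistic is essentially a smoothed Laplacian of the network, and our first statistic is a relative of it. They do not recover the norm or the perturbation. Their defense was later broken by adaptive attacks [21]. Our results give an access model in which no adaptive attack succeeds, and show how little extra access defeats every method.

**Attacks on random networks.** Gradient attacks provably fool random networks [2, 4, 8, 14] and lazily trained ones [23]. These works, like [1], exploit approximate local linearity. We study the deviation from it. The effect of a neuron on its own preactivation through the gradient appears in the one-step calculation of Montanari and Wu [14]. It is an analogue of the reaction term in spin glasses [19].

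**Borrowed tools.** Inferring a response from the mass displaced at a kink is the idea behind bunching estimators in economics [16]. Using a random rotation to confine a query algorithm to the span of its gradients is standard in optimization lower bounds [6]. Lemma A.3 is in the spirit of the approximate invertibility estimates of one-bit sensing [13].

## 3 A kink model of $\ell_p$ attacked signals

Consider a classifier that predicts the sign of
$$f(x)=a^\top\big(W_L(\cdots(W_1x+b_1)_+\cdots)_++b_L\big)_+ .$$
We index all hidden neurons by $j$ and write $h_j(y)$ for the preactivation of neuron $j$ at the input $y$. The neuron is *on* if $h_j(y)>0$, and its *kink* is at $h_j(y)=0$. The last hidden layer is denoted by $\mathcal L$. Gradients are those computed by backpropagation, and $\|\cdot\|$ is the Euclidean or spectral norm.

We start from an arbitrary network and an arbitrary nonzero signal, and add two sources of randomness.

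1. *Dither.* Independent $N(0,\sigma^2)$ variables are added to the entries of $b_L$. Here $\sigma>0$ is fixed and may be small. For $j\in\mathcal L$, let $\phi_j$ be the resulting Gaussian density of $h_j(x)$.
2. *Orientation.* One uniformly random orthogonal matrix $Q$ is applied to the signal and to the rows of $W_1$. For a network trained by gradient descent from Gaussian weights, this is the same as rotating the data set before training.

From now on, $f$ and $x$ denote the resulting network and signal. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. Throughout, $K$ is a fixed constant, as large as desired.

### 3.1 Attack models

**Definition 3.1.** A *$(T,r)$-local attack* is a randomized algorithm that receives $x$, evaluates $f$ and $\nabla f$ at $T$ adaptively chosen points within distance $r$ of $x$, and outputs $x'=x+\delta$ with $\|\delta\|\le r$.

The attacker has unlimited computing power. It may know our algorithm and the network as it was before the rotation. It learns about $Q$ only through $x$ and its queries. Random starts, momentum, line searches and arbitrary losses are all allowed.

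To define the three attack types, fix $\rho\in(0,1)$ and consider the unit vectors
$$u_2(g)=\frac g{\|g\|},\qquad u_\infty(g)=\frac{\operatorname{sign}(g)}{\sqrt n},\qquad u_1(g)=\frac{\operatorname{sign}(g)\odot\mathbf 1_{\mathrm{top}}}{\sqrt{\lceil\rho n\rceil}},$$
where $\mathbf 1_{\mathrm{top}}$ selects the $\lceil\rho n\rceil$ entries of $g$ of largest modulus.

**Definition 3.2.** Let $\Pi$ be the Euclidean projection onto the $\ell_p$ ball of radius $\epsilon$. An *$\ell_p$ PGD attack* outputs $\delta=\delta_T$, where $1\le T\le K$ and
$$\delta_0=0,\qquad \delta_{t+1}=\Pi\big(\delta_t+\alpha_t\,u_p(\nabla f(x+\delta_t))\big).\tag{1}$$
It may also use $-f$ in place of $f$. Put $m_t=\min\{\epsilon/\|u_p\|_p,\ \sum_{s<t}\alpha_s\}$. The *size* of the attack is $r=m_T$, and we require $0<\alpha_t\le Kr$.

This includes FGSM, its iterated version [11], and the sparse $\ell_1$ attack of [20] used in the experiments of [17].

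### 3.2 Regular networks

At the clean signal, write $h_j=h_j(x)$, $g=\nabla f(x)$, $w_j=\nabla h_j(x)$ and $\bar x=x/\|x\|$. Let $M$ be the matrix with rows $w_j$, and let $D=\operatorname{diag}(\|w_j\|^2)$. Let $\Gamma_{jj'}$ and $\mu_{j'}$ be the derivatives of $h_j$ and of $f$ with respect to the output of neuron $j'$. A subscript $B$ restricts to a set of neurons.

**Definition 3.3.** The network is *regular at $x$ at resolution $\eta$* if the following hold.

- **(R1)** The depth is at most $K$ and the widths are at most $Kn$. Moreover $\|W_l\|\le K$, $|a_j|\le K/\sqrt n$, $\|g\|\ge1/K$ and $\|w_j\|\ge 1/K$ for all $l,j$. For both signs, $\sum_{j\in\mathcal L}(\pm a_j)_+^2\,\phi_j(0)\ge1/K$.
- **(R2)** For every $\theta\in[\eta,1]$, at most $\theta n\log^Kn$ neurons have $|h_j|\le\theta$.
- **(R3)** For every $\theta\in[\eta,1]$ and every set $B$ of at most $\theta n$ neurons, each of
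$$\|M_BM_B^\top-D_{BB}\|,\quad\|\Gamma_{BB}\|,\quad\|\mu_B\|,\quad\|M_Bg\|,\quad\|M_B\bar x\|,\quad|\langle g,\bar x\rangle|$$
is at most $\sqrt\theta\log^Kn$.

Condition (R3) is a restricted isometry condition [5]. Small groups of neurons have nearly orthogonal normals, interact weakly, and carry a small share of the gradient. Regularity does not depend on $Q$.

### 3.3 Validity of the model for random and lazily trained networks

**Proposition 3.4.** *Fix the depth, and let all widths be of order $n$. Let $W_l$ have $N(0,2/n_{l-1})$ entries, where $n_{l-1}$ is its number of columns. Let $b_l$ have $N(0,\sigma_l^2)$ entries with fixed $\sigma_l>0$, and let $a_j=\pm1/\sqrt n$ uniformly, all independently. Take any signal with $0<\|x\|=O(\sqrt n)$, and let $\nu=n^{-c}$ for a fixed $c\in(0,1)$. For $K$ large enough, with high probability:*

*(a) the network is regular at $x$ at resolution $1/n$;*

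*(b) every network obtained by changing each $W_l$ by at most $\nu$ in spectral norm is regular at $x$ at resolution $\nu^{2/3}$.*

For a Gaussian network, the dither can be regarded as part of the Gaussian bias, and the rotation does not change the law of the weights. Our results therefore cover unmodified Gaussian networks with a signal drawn uniformly from a sphere, which has no low-dimensional structure. Part (b) covers networks that are trained within distance $\nu$ of initialization, on any data, and then dithered.

## 4 Reverse engineering from the kinks

This section motivates and defines the algorithm. It uses only $f$, $x'$, the fraction $\rho$ and a parameter $\gamma\in(0,1)$.

### 4.1 Recovering the clean output

A step $\delta=\Lambda g$ moves $h_j$ by about $\Lambda\langle w_j,g\rangle$. If $j\in\mathcal L$ is on, this includes its own contribution $\Lambda a_j\|w_j\|^2$. The step thus pulls the two sides of the kink apart when $\Lambda a_j>0$, and makes them overlap when $\Lambda a_j<0$. We count the displaced neurons.

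Fix a smooth function $\psi$ supported on $[-1,1]$, with $\psi(0)=1$ and $\int t^i\psi(t)\,dt=0$ for all integers $0\le i\le20/\gamma$. A suitable high derivative of a bump function has these properties. Put $\tau=n^{-\gamma/20}$ and $g'=\nabla f(x')$, and define
$$S(y)=\sum_{j\in\mathcal L}a_j\,\psi\Big(\frac{h_j(y)}\tau\Big),\qquad\hat\Lambda=\frac{S(x')}{\langle\nabla S(x'),g'\rangle},\qquad\hat f=f(x')-\hat\Lambda\|g'\|^2.\tag{2}$$

### 4.2 Recovering the attack type and the signal

The gap at a kink lies on the side toward which the neuron was moving. We test whether this side is correlated with the part of each attack direction that is orthogonal to the gradient. For $q\in\{1,\infty\}$, let $\tilde u_q(g)$ be the unit vector along the component of $u_q(g)$ orthogonal to $g$.

**Algorithm 1.**

1. Compute (2). If $\hat\Lambda<0$, replace $f$ by $-f$ in the remaining steps, which makes $\hat\Lambda$ positive.
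2. Let $\omega$ be the largest power of two not exceeding $\hat\Lambda\, n^{\gamma/500-1/2}$. For $q\in\{1,\infty\}$, compute
$$Z_q=-\Big\langle\tilde u_q(g'),\sum_{j\in\mathcal L:\ a_j>0,\ |h_j(x')|\le\omega}\operatorname{sign}(h_j(x'))\,\nabla h_j(x')\Big\rangle .$$
3. If $\max(Z_1,Z_\infty)\le\hat\Lambda/\log n$, set $\hat p=2$. Otherwise let $\hat p$ maximize $Z_q$.
4. Return $\hat p$ and
$$\hat x=x'-\frac{\hat\Lambda\|g'\|^2}{\langle u_{\hat p}(g'),g'\rangle}\,u_{\hat p}(g').$$

The vectors $g'$, $\nabla S(x')$ and the sum in step 2 each cost one backward pass.

## 5 Theoretical analysis

All proofs are in the Appendix. The first theorem holds for every local attack.

**Theorem 5.1 (clean output).** *Suppose that, with high probability, $f$ is regular at $x$ at resolution $n^{-\gamma/3}$. Let $T\ge1$, $r\ge1/K$ and $Tr^2\le Kn^{1-\gamma}$. For every $(T,r)$-local attack, with high probability,*
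$$|\hat f-f(x)|\le r\,n^{-\gamma/50}\qquad\text{and}\qquad\Big|\hat\Lambda-\frac{\langle g,\delta\rangle}{\|g\|^2}\Big|\le r\,n^{-\gamma/50}.$$

An attack of size $r$ can change $f$ by an amount of order $r$. In contrast, $\hat f$ gives the clean label whenever $|f(x)|>rn^{-\gamma/50}$. It therefore withstands attacks polynomially larger than those that fool $f$. Taking $\delta=0$ shows that outputs on clean inputs are essentially unchanged.

The second theorem recovers the attack itself.

**Theorem 5.2 (attack type and clean signal).** *Let $x'$ come from an $\ell_p$ PGD attack with $p\in\{1,2,\infty\}$ and size $1/K\le r\le n^{(1-\gamma)/2}$. Suppose that, with high probability, $f$ is regular at $x$ at resolution $r/\sqrt n$. Then, with high probability, Algorithm 1 returns*
$$\hat p=p\qquad\text{and}\qquad\|\hat x-x\|\le n^{-\gamma/60}\,\|x'-x\|.$$

**Remark 5.3.** The algorithm is not told $\epsilon$, $T$, the step sizes or the sign of the attack. For a Gaussian network with $\|x\|=\sqrt n$, the sizes covered run from the order-one size needed to change the label up to nearly the size of the signal.

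We now show what cannot be done. Call a map $F(f,\cdot)$ *consistent* if $F(f,x)-f(x)\to0$ in probability on clean inputs.

**Proposition 5.4 (limits).** *Let $f$ be a Gaussian network as in Proposition 3.4, with one hidden layer of width $n$. Let $x,\tilde x\sim N(0,I_n)$ be independent of $f$ and of each other, and fix $\lambda\ne0$. Consider either of the following situations.*

*(a) The ReLU is replaced by a nonconstant $C^2$ function with bounded first and second derivatives, and $x'=x+\lambda\nabla f(x)$.*

*(b) The ReLU is kept, and $x'=x+\lambda\nabla f(\tilde x)$.*

*Then, in probability, $f(x')-f(x)\to c\lambda$ for some $c>0$, while $F(f,x')-f(x')\to0$ for every consistent $F$.*

*(c) For the ReLU and $x'=x+u_2(\nabla f(x))$, every function of $(f,x')$ equals $x$ with probability $o(1)$.*

## 6 Conclusion

On regular ReLU networks, an attacked signal reveals the clean output under any local attack. Under PGD it also reveals the norm and, up to a vanishing relative error, the perturbation. No signal model or attack dictionary is needed.

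The results are asymptotic, the exponents are not optimized, and we report no experiments. We have verified regularity only for fully connected networks near a Gaussian initialization. Theorem 5.2 does not cover random starts, clipping to a pixel range, or $\ell_1$ steps that change a single pixel. Finally, by Proposition 5.4(b), no method without a signal model can defend against an attacker who holds the deployed weights. Convolutional networks and networks trained far from initialization are the main open cases.

## Appendix A. Theoretical Results

Constants $c,C>0$ depend only on the fixed parameters. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le Y\log^Cn$ for large $n$. We write $X\asymp Y$ if $cY\le X\le CY$. Standard concentration inequalities and norm bounds for Gaussian matrices are used as in [22].

We never condition on regularity, and only intersect other events with it. Note that $M$ and $\Gamma$ do not depend on the dither. By (R1), the norms of $M$, $\Gamma$, $\mu$ and $g$ are at most $C$ for every on/off pattern.

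### A.1 An exact local expansion

Fix an input $y$. A neuron *flips* if its state at $y$ differs from its state at $x$. Let $E$ be diagonal with $E_{jj}=\mathbf 1\{h_j(y)>0\}-\mathbf 1\{h_j>0\}$. Put $\Delta=h(y)-h(x)$ and $e=Eh(y)$, and let $M(y)$ have rows $\nabla h_j(y)$.

**Lemma A.1.** *We have*
$$\Delta=M(y-x)+\Gamma e,\qquad f(y)-f(x)=\langle g,y-x\rangle+\langle\mu,e\rangle,$$
$$M(y)=M+\Gamma EM(y),\qquad\nabla f(y)=g+M^\top z .$$
*The vector $z$ is supported on the flipped neurons, $\|z\|\le C\|E\mu\|$, and $z_j=E_{jj}a_j$ for $j\in\mathcal L$. Also $\|\Delta\|\le C\|y-x\|$, and every flipped neuron satisfies $|h_j|,|e_j|\le|\Delta_j|$.*

*Proof.* Since $(h_j(y))_+=\mathbf 1\{h_j>0\}h_j(y)+e_j$, the network at $y$ is the affine network with states frozen at $x$, with $e_j$ added to the output of neuron $j$. This gives the first line.

Differentiating with $E$ fixed gives the formula for $M(y)$, together with $\nabla f(y)=g+M(y)^\top E\mu$. The matrix $\Gamma$ is strictly triangular across layers, so $z=\sum_{i<L}(E\Gamma^\top)^iE\mu$. The claims about $z$ follow, because $\mu_j=a_j$ and column $j$ of $\Gamma$ vanishes for $j\in\mathcal L$. The bound on $\|\Delta\|$ follows from (R1). For a flipped neuron, zero lies between $h_j$ and $h_j(y)$. ∎

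### A.2 Proof of Proposition 3.4

(a) With high probability, $\|W_l\|\le C$ and all activation vectors have norm $O(\sqrt n)$. Given the earlier layers, the preactivations of a layer are independent centered Gaussians with variance $\asymp1$. Chernoff bounds on a dyadic grid of $\theta$ give (R2), and show that a constant fraction of each layer is on. A constant fraction of the densities $\phi_j$ have bounded mean. Since the signs of $a$ are independent of these means, the last condition in (R1) holds.

The rows of $M$ and $\Gamma$ in layer $l$ form matrices $W_lN$, where $N$ depends only on earlier layers and $\|N\|\le C$. The same is true of the entries of $M\bar x$ in layer $l$, and of the blocks of $MM^\top$ between layer $l$ and earlier layers.

For fixed unit vectors $v,v'$, the variable $v^\top W_lNv'$ is Gaussian with variance $O(1/n)$. Also $\|N^\top W_l^\top v\|^2$ deviates from $2\|N\|_F^2/n_{l-1}$ by more than $t$ with probability at most $2e^{-cn\min(t,t^2)}$. A net argument and a union bound over supports give the bounds in (R3) for $M_BM_B^\top$, $\Gamma_{BB}$ and $M_B\bar x$.

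For the rows of $M$ in layer $l\ge2$, the quantity $\|N\|_F^2$ is the sum of $\|w_j\|^2$ over the on neurons of layer $l-1$. For $l=1$ it is $n$. Induction on $l$ gives $\|w_j\|\ge c$.

Finally, $\langle g,\bar x\rangle$ and the entries of $\mu$ and $Mg$ have the form $\langle a,v\rangle$, with $v$ independent of $a$ and $\|v\|\le C$. They are $\tilde O(n^{-1/2})$ by Hoeffding's inequality. The Hanson–Wright inequality in $a$ gives $\|g\|\ge c$.

(b) The change of weights moves $h$ by at most $C\nu\sqrt n$ in norm. Hence at most $C\nu^{2/3}n$ entries move by more than $\nu^{2/3}$. This preserves (R2) at resolution $\nu^{2/3}$ and the last condition in (R1). It also shows that $\tilde O(\nu^{2/3}n)$ states change.

First change only the states, and mark the new quantities by primes. As in Lemma A.1,
$$M'=M+\Gamma EM',\quad\Gamma'=\Gamma+\Gamma E\Gamma',\quad g'=g+M'^\top E\mu,\quad\mu'=\mu+\Gamma'^\top E\mu .$$
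Let $\theta\ge\nu^{2/3}$. By (R3), the vectors $g,\mu$ and any $\theta n$ rows of $M$ or $\Gamma$ move by $\tilde O(\sqrt\theta)$ in norm. Changing the weights with the states fixed then moves each by $O(\nu)$. So (R1) and (R3) persist with a larger $K$. ∎

### A.3 Proof of Theorem 5.1

Put $\theta=n^{-\gamma/3}$. Then $\sqrt\theta/\tau\le\tau$, $r/(\tau^2\sqrt n)\le C\tau$ and $T\le C\theta n$. Define
$$\beta=\sum_{j\in\mathcal L}a_j^2\|w_j\|^2\phi_j(0)\asymp1 .$$
Let $\zeta_j=a_j\psi'(h_j/\tau)/\tau$ for $j\in\mathcal L$, and $\zeta_j=0$ otherwise. Then $\nabla S(x)=M^\top\zeta$. The $\zeta_j$ are independent, $|\zeta_j|\le C/(\tau\sqrt n)$, and $\|\zeta\|\le C/\tau$.

**Step 1: the statistic at the clean signal.** The derivatives of $\phi_j$ of each fixed order are uniformly bounded. Taylor's formula and the vanishing moments of $\psi$ show that $\int\psi(t/\tau)\phi_j(t)\,dt$ and $\int\psi(t/\tau)\phi_j'(t)\,dt$ are $O(1/n)$. Thus $\mathbb ES(x)=O(n^{-1/2})$ and, after integrating by parts, $\|\mathbb E\zeta\|=O(1/n)$. Also $\operatorname{Var}S(x)\le C\tau$. By the inequalities of Chebyshev and Hoeffding, with high probability and for all $j$,
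$$S(x)\lesssim\sqrt\tau,\qquad|\langle w_j,\nabla S(x)\rangle|+|\langle\bar x,\nabla S(x)\rangle|+|(\Gamma^\top\zeta)_j|\lesssim\frac1{\tau\sqrt n}.\tag{3}$$

Write $g=M^\top v$, where $v_j=a_j\mathbf 1\{h_j>0\}$ on $\mathcal L$ and $v_j=0$ elsewhere. Then $\langle\nabla S(x),g\rangle=\zeta^\top MM^\top v$. By independence and the bound on $\mathbb E\zeta$, the off-diagonal terms have total mean $O(1/n)$. For the diagonal terms,
$$\int_0^\infty\tau^{-1}\psi'(t/\tau)\phi_j(t)\,dt=-\phi_j(0)+O(\tau).$$
Resampling $h_j$ changes $\zeta^\top MM^\top v$ by at most
$$C\Big(\frac{|(MM^\top v)_j|}{\tau\sqrt n}+\frac{|(MM^\top\zeta)_j|}{\sqrt n}+\frac1{\tau n}\Big).$$
By the Efron–Stein inequality, its variance is at most $C/(\tau^2n)$. Hence, with high probability,
$$\langle\nabla S(x),g\rangle=-\beta+O(\tau).\tag{4}$$

**Step 2: few neurons flip.** Let $B$ be the set of neurons that flip at some query point or at $x'$. Such a neuron has $|h_j|\le\theta$, or it moves by more than $\theta$ at one of these points. By (R2) and Lemma A.1,
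$$|B|\lesssim\theta n+(T+1)r^2/\theta^2\lesssim\theta n .$$
Lemma A.1 and (R3) now give
$$f(x')-f(x)=\langle g,\delta\rangle+\tilde O(r\sqrt\theta),\qquad\|g'-g\|\lesssim\sqrt\theta.\tag{5}$$
Taylor's formula gives $S(x')=S(x)+\langle\zeta,\Delta\rangle+O(r^2/(\tau^2\sqrt n))$. The vector $\zeta$ changes by $O(r/(\tau^2\sqrt n))$ between $x$ and $x'$. By (3), $\|(\Gamma^\top\zeta)_B\|\lesssim\sqrt\theta/\tau$. Inserting the formulas for $\Delta$ and $M(x')$, we obtain
$$S(x')=\langle\nabla S(x),\delta\rangle+\tilde O(r\sqrt\tau),\qquad\|\nabla S(x')-\nabla S(x)\|\lesssim\tau.\tag{6}$$

**Step 3: the directions available to the attacker.** Condition on the dither and on the attacker's own randomness. After $t$ queries, let $U_t$ be the span of $x$, the query displacements and the returned gradients. Reveal $U_t$ and the restriction of $Q^\top$ to it. This determines the next displacement.

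Given what has been revealed, $Q^\top$ is a uniformly random isometry from $U_t^\perp$ to $(Q^\top U_t)^\perp$. This follows by induction, since each step reveals the image, under $Q$ or $Q^\top$, of a vector that is already determined.

Work now in the unrotated coordinates. The new component of each displacement, if nonzero, has a uniformly random direction orthogonal to the previous span. We may realize it as a multiple of the projection of a fresh vector $\xi_{t+1}\sim N(0,I/n)$. Treat the output as displacement number $T+1$. By Lemma A.1, every returned gradient lies in the span of $g$ and $(w_j)_{j\in B}$. Hence $\delta$ lies in the span of
$$g,\quad\bar x,\quad(w_j)_{j\in B},\quad\xi_1,\dots,\xi_{T+1},\tag{7}$$
where the $\xi_t$ are independent of each other and of the dither.

Let $\Xi$ have columns $\xi_t$. With high probability, $\|\Xi^\top\Xi-I\|$, $\|\Xi^\top g\|$, $\|\Xi^\top\bar x\|$ and $\tau\|\Xi^\top\nabla S(x)\|$ are $\tilde O(\sqrt\theta)$. By a union bound, so is $\|M_B\Xi\|$, simultaneously for all sets of the size found in Step 2. With (R1) and (R3), this shows that the Gram matrix of (7) has least eigenvalue at least $c$. So the coefficients of $\delta$ in (7) have norm at most $Cr$.

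**Step 4: conclusion.** Consider the vector $\nabla S(x)+\beta g/\|g\|^2$. Its inner product with $g$ is $O(\tau)$ by (4). Its inner products with the other vectors in (7) have total Euclidean norm $\tilde O(\sqrt\theta/\tau)$, by (3), (R3) and Step 3. Its inner product with $\delta$ is therefore $\tilde O(r\tau)$. By (4)–(6),
$$S(x')=-\beta\frac{\langle g,\delta\rangle}{\|g\|^2}+\tilde O(r\sqrt\tau),\qquad\langle\nabla S(x'),g'\rangle=-\beta+\tilde O(\tau).$$
Thus $\hat\Lambda=\langle g,\delta\rangle/\|g\|^2+\tilde O(r\sqrt\tau)$, and (5) gives $\hat f=f(x)+\tilde O(r\sqrt\tau)$. Since $\sqrt\tau=n^{-\gamma/40}$, the theorem follows. ∎

### A.4 Proof of Theorem 5.2

By symmetry, assume that the attack ascends $f$. Put
$$\eta=r/\sqrt n,\qquad\kappa=\gamma/1000,\qquad k=\lceil\eta n^{1+3\kappa}\rceil,\qquad\theta=k/n .$$
Then $r\sqrt\theta=\eta\sqrt k$. For large $n$, we have $k\ge\sqrt n$ and $\theta^{1/12}\le n^{-40\kappa}$.

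For now, fix a deterministic $\omega\asymp\eta n^{2\kappa}$. Define
$$A=\{j\in\mathcal L:|h_j|\le2\omega\},\qquad g^\circ=\sum_{j\in\mathcal L\setminus A}a_j\mathbf 1\{h_j>0\}w_j+\frac12\sum_{j\in A}a_jw_j .$$
The reference gradient $g^\circ$ does not depend on where the neurons of $A$ lie within their window. By (R2), $|A|\lesssim kn^{-\kappa}$. Hence $\|g^\circ-g\|\lesssim\sqrt\theta$ and $\|g^\circ\|\asymp1$.

Write $u_q=u_q(g^\circ)$ and $\tilde u_q=\tilde u_q(g^\circ)$. Given the dither, $g^\circ$ is uniform on a sphere. With high probability, the empirical distribution function of the entries of $\sqrt n\,g^\circ/\|g^\circ\|$ is within $\tilde O(n^{-1/2})$ of the Gaussian one.

The Gram matrix of $u_2,u_\infty,u_1$ converges to that of $G$, $\operatorname{sign}G$ and $\rho^{-1/2}\operatorname{sign}(G)\mathbf 1\{|G|>t_\rho\}$, where $G\sim N(0,1)$ and $\mathbb P(|G|>t_\rho)=\rho$. These three variables are linearly independent. So, for $q\in\{1,\infty\}$,
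$$u_q=\beta_qg^\circ+\beta_q'\tilde u_q,\qquad\beta_q\asymp\beta'_q\asymp1,\qquad|\langle\tilde u_1,\tilde u_\infty\rangle|\le1-c.\tag{8}$$
Put $\beta_2=1/\|g^\circ\|$ and $\beta'_2=0$. Given also $g^\circ$, the normals $w_j$ are still uniformly rotated about $g^\circ$. Hence, with high probability, for all $j$ and all $|B|\le k$,
$$X_{jq}:=\sqrt n\langle w_j,\tilde u_q\rangle\lesssim1,\qquad\|M_Bg^\circ\|+\|M_Bu_q\|\lesssim\sqrt\theta.\tag{9}$$

Call a value of $\nabla f$ *admissible* if it equals $g^\circ+M^\top z$, where $z$ has at most $k$ nonzero entries and $\|z\|\le\sqrt\theta\log^{K+1}n$. There are finitely many values of $\nabla f$. Almost surely, no nonzero one has a zero entry or two entries of equal modulus.

**Lemma A.2.** *Suppose $\|M_Bv\|\lesssim\eta\sqrt k$ for all $|B|\le k$. Then at $y=x+v$:*

*(i) $\tilde O(kn^{-4\kappa})$ neurons have $|\Delta_j|>\omega$, and $\tilde O(kn^{-\kappa})$ neurons flip;*

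*(ii) $\|(\Delta-Mv)_B\|\lesssim r\theta$ for all $|B|\le k$;*

*(iii) $\nabla f(y)$ is admissible, and for $j\in A$ we have $z_j=a_j/2$ if $j$ is on at $y$ and $z_j=-a_j/2$ otherwise.*

*Proof.* Use induction on the layer. Suppose the earlier layers satisfy (i), and their part of $e$ has norm $\tilde O(\eta\sqrt k)$. Lemma A.1 and (R3) give (ii) in the current layer. So any $k$ entries of $\Delta$ in this layer have norm $\tilde O(\eta\sqrt k)$, and at most $\tilde O(k\eta^2/\omega^2)$ entries exceed $\omega$ in modulus.

Any other flipped neuron has $|h_j|\le\omega$, so (R2) gives (i). Since $|e_j|\le|\Delta_j|$, the bound on $e$ extends to this layer. Part (iii) follows from Lemma A.1, the bound on $\mu$ in (R3), and the definition of $g^\circ$. ∎

The next lemma says that all three attacks respond linearly, with nonnegative weights, to the states of a small set of neurons.

**Lemma A.3.** *With high probability, the following holds. Run (1) for $t\le T$ steps, using any admissible vectors $g_s=g^\circ+M^\top z_s$ as the gradients. Then $\|\delta_t-m_tu_p\|\lesssim r\theta^{1/6}$. Moreover, for every $|B|\le k$ there are $\lambda_0,\dots,\lambda_{t-1}\ge0$ with*
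$$\sum_s\lambda_s=m_t\beta_p+\tilde O(r\theta^{1/6}),\qquad\Big\|\Big(M(\delta_t-m_tu_p)-D\sum_s\lambda_sz_s\Big)_B\Big\|\lesssim r\theta^{7/12}.$$

*Proof.* Since $\|g_s-g^\circ\|\lesssim\sqrt\theta$, all but $\tilde O(\theta^{1/3}n)$ entries of $\sqrt n(g_s-g^\circ)$ have modulus at most $\theta^{1/3}$. The entries of $g^\circ$ have a nearly Gaussian histogram. On this scale, the selection threshold of $u_1$ therefore moves by $\tilde O(\theta^{1/3})$, and only $\tilde O(\theta^{1/3}n)$ entries of $u_1$ or $u_\infty$ change. Thus $\|u_p(g_s)-u_p\|\lesssim\theta^{1/6}$, which is also clear for $p=2$.

With the constant direction $u_p$, recursion (1) gives exactly $m_tu_p$. Since $\Pi$ is nonexpansive, the first claim follows.

*Gaussian representation.* Let $p\in\{1,\infty\}$, and condition on the dither. In unrotated coordinates, let $H$ be spanned by $g^\circ$ and the $w_j$ with $j$ in $B$ or in the support of some $z_s$. There are $e^{O(k\log n)}$ possible subspaces $H$, each of dimension $O(k)$. For each of them, the restriction of $Q$ to $H$ can be realized as $n^{-1/2}GR$. Here $G$ has independent standard Gaussian rows $G_1,\dots,G_n\in H$, and $R=(G^\top G/n)^{-1/2}$.

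Write $P_n$ for the average over these rows, and $P$ for the Gaussian expectation. With probability at least $1-e^{-k\log^2n}$, the following hold.

- We have $\|R-I\|\lesssim\sqrt\theta$.
- For every $k'$, any $k'$ rows of $G$ have spectral norm $\tilde O(\sqrt{k+k'})$.
- Every Boolean combination $\mathcal C$ of a bounded number of half-spaces satisfies $|P_n\mathcal C-P\mathcal C|\lesssim\sqrt{\theta P_n\mathcal C}+\theta$.

The last statement is the relative Vapnik–Chervonenkis inequality [3, Theorem 5.1]. For a class of VC dimension $V$, it gives $|P_n\mathcal C-P\mathcal C|\le C(\sqrt{\varepsilon P_n\mathcal C}+\varepsilon)$ uniformly, with probability $1-e^{-u}$, where $\varepsilon=(V\log n+u)/n$. Here $V=O(k)$. By a union bound, all three statements hold for every $H$.

*The attack as a function of one row.* Freeze $R$, the selection thresholds and the projection thresholds at their realized values. The projection $\Pi$ is entrywise clipping or soft thresholding. Hence entry $i$ of $\delta_t$ is $\eta\Phi(G_i)$, where $\Phi$ is a bounded function of the linear forms $\langle\cdot,Rg_s\rangle$. It is nondecreasing in each form, and depends on each through at most two thresholds. Likewise, entry $i$ of $m_tu_p$ is $\eta\Phi^\circ(G_i)$, where $\Phi^\circ$ is such a function of $\langle\cdot,Rg^\circ\rangle$.

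For $F\in\{\Phi,\Phi^\circ,\Phi-\Phi^\circ\}$ and $\|v\|\le C$, we claim that
$$(P_n-P)\big[\langle\cdot,v\rangle F\big]\lesssim\sqrt{\theta P_n|F|}+\theta.\tag{10}$$
The region $|\langle\cdot,v\rangle|>\log n$ contributes $O(1/n)$ under $P$. It contains $\tilde O(k)$ rows by the third statement above. By the second statement and Cauchy–Schwarz, it contributes $\tilde O(\theta)$ under $P_n$.

Outside this region, integrate the third statement over the level sets $\{\pm\langle\cdot,v\rangle F>u\}$ for $0<u\le C\log n$, and apply Cauchy–Schwarz. These sets are Boolean combinations of boundedly many half-spaces. This proves (10), uniformly in all the frozen parameters.

*Nonnegative weights.* If $\langle v,Rg_s\rangle\ge0$ for all $s$, then $\Phi$ is nondecreasing along $v$, so $P[\langle\cdot,v\rangle\Phi]\ge0$. By Farkas' lemma there are $\lambda_s\ge0$ such that $rP[\langle\cdot,v\rangle\Phi]=\sum_s\lambda_s\langle v,Rg_s\rangle$ for all $v$. Similarly, $\Phi^\circ$ gives a coefficient $\lambda^\circ\ge0$.

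For $v\in H$ we have $\langle v,\delta_t\rangle=rP_n[\langle\cdot,Rv\rangle\Phi]$. The first claim of the lemma gives $P_n|\Phi-\Phi^\circ|\lesssim\theta^{1/6}$. So (10) yields, for $\|v\|\le C$,
$$\langle v,\delta_t\rangle=\sum_s\lambda_s\langle Rv,Rg_s\rangle+\tilde O(r\sqrt\theta),\qquad\langle v,m_tu_p\rangle=\lambda^\circ\langle Rv,Rg^\circ\rangle+\tilde O(r\sqrt\theta),\tag{11}$$
$$\langle v,\delta_t-m_tu_p\rangle=\sum_s\lambda_s\langle Rv,RM^\top z_s\rangle+\Big(\sum_s\lambda_s-\lambda^\circ\Big)\langle Rv,Rg^\circ\rangle+\tilde O(r\theta^{7/12}).\tag{12}$$
For $p=2$, the iterate $\delta_t$ is a nonnegative combination of the $g_s$. Then (11) and (12) hold with $R=I$ and no error.

Take $v=g^\circ$ in (11). Since the weights are nonnegative, both $\sum_s\lambda_s$ and $\lambda^\circ$ equal $m_t\beta_p+\tilde O(r\theta^{1/6})$. Next take $v=M^\top y$ in (12), for any unit vector $y$ supported on $B$. By (R3) and (9),
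$$\langle Rv,RM^\top z_s\rangle=\langle y,Dz_s\rangle+\tilde O(\theta),\qquad\langle Rv,Rg^\circ\rangle\lesssim\sqrt\theta .$$
This proves the lemma. ∎

We now prove the theorem in five steps.

**Step 1: the size of the attack.** By (9), Lemma A.3 supplies the hypothesis of Lemma A.2 for $v=\delta_t$. In turn, Lemma A.2 makes the next gradient admissible. By induction, both lemmas apply along the whole attack.

In particular, $\|\delta-ru_p\|\lesssim r\theta^{1/6}$. Theorem 5.1, with a larger $K$, gives
$$\hat\Lambda=\Lambda+O(rn^{-\gamma/50}),\qquad\text{where }\Lambda:=r\beta_p\asymp r .$$
So the window chosen by Algorithm 1 takes one of boundedly many deterministic values $\asymp\eta n^{2\kappa}$. It is therefore enough to analyze each fixed $\omega$.

Also $\|g'-g^\circ\|$ and $\|u_p(g')-u_p\|$ are $\tilde O(\theta^{1/6})$. Hence $\hat p=p$ implies $\|\hat x-x\|=O(rn^{-\gamma/50})$, which is the stated bound for large $n$. It remains to prove that $\hat p=p$.

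**Step 2: the weights in $Z_q$.** Let $B$ consist of $A$ and the neurons of $\mathcal L$ that move by more than $\omega$ at $x'$. Then $|B|\le k$, and $B$ contains every neuron used in $Z_q$.

Write $g'=g^\circ+M^\top z$. Lemma A.3, applied to a single step of type $q$, and (R3) give
$$M_Bu_q(g')=M_Bu_q+\beta_q(Dz)_B+\tilde O(\theta^{7/12}),\qquad M_Bg'=M_Bg^\circ+(Dz)_B+\tilde O(\theta).$$
The coefficients in (8) change by $\tilde O(\theta^{1/6})$ when $g^\circ$ is replaced by $g'$. The terms in $Dz$ therefore cancel in $\tilde u_q(g')$, and $\|M_B(\tilde u_q(g')-\tilde u_q)\|\lesssim\theta^{7/12}$.

The same estimate holds on the set of flipped neurons, so $\|EM\tilde u_q(g')\|\lesssim\sqrt\theta$. Since $M(x')-M=\Gamma(I-E\Gamma)^{-1}EM$, replacing $M$ by $M(x')$ costs $\tilde O(\theta)$ on $B$, by (R3). Consequently
$$\sum_{j\in B}\big|\sqrt n\langle\nabla h_j(x'),\tilde u_q(g')\rangle-X_{jq}\big|\lesssim kn^{-40\kappa}.\tag{13}$$

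**Step 3: the motion of one neuron.** For $j\in A^+:=\{j\in A:a_j>0\}$, put
$$d_j=r\langle w_j,u_p\rangle,\qquad s_j=\tfrac12\Lambda a_j\|w_j\|^2,\qquad\bar d_j=\max\{-s_j,\min\{d_j,s_j\}\}.$$
Note that $0<s_j\le C\eta$. Lemmas A.2 and A.3 give, for $1\le t\le T$,
$$h_j(x+\delta_t)=h_j+\frac{m_t}r\,(d_j+s_j\chi_{jt})+\mathrm{err}_{jt},\qquad\sum_{j\in A^+}\mathrm{err}_{jt}^2\lesssim\eta^2kn^{-80\kappa}.\tag{14}$$
Here $\chi_{jt}$ is a weighted average of the earlier states of neuron $j$, coded as $\pm1$. Also $m_t/r\in[0,1]$ and $m_T/r=1$.

Call $j\in A^+$ *good* if three conditions hold:

- $|d_j|+s_j\le\omega/4$;
- all its errors in (14) have modulus at most $\eta n^{-20\kappa}$;
- $h_j$ is farther than $\eta n^{-20\kappa}$ from each of $0$, $-d_j\pm s_j$ and $-d_j\pm(\omega-s_j)$.

The final state of a good neuron can be computed. It is on if $h_j+d_j-s_j>0$, and off if $h_j+d_j+s_j<0$. In the remaining case it keeps its initial state. Indeed, suppose $h_j<0$ and all earlier states are off. The main term in (14) is then a convex combination of the negative numbers $h_j$ and $h_j+d_j-s_j$, so the neuron stays off. The case $h_j>0$ is symmetric.

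Thus a good neuron ends on exactly when $h_j>\bar d_j-d_j$, whatever the number and sizes of the steps.

If $|h_j|<\omega/2$, a good neuron ends inside $[-\omega,\omega]$. Otherwise it never changes state. Hence $\operatorname{sign}(h_j(x'))\mathbf 1\{|h_j(x')|\le\omega\}$ equals
$$Y_j:=\mathbf 1\{\bar d_j<h_j+d_j\le\omega-s_j\}-\mathbf 1\{-\omega+s_j\le h_j+d_j<\bar d_j\}.$$

**Step 4: averaging over the dither.** Condition on $Q$, on $A$, and on the $h_j$ outside $A$. This fixes $g^\circ$, $d_j$, $s_j$ and $X_{jq}$, and leaves the $h_j$ with $j\in A$ independent.

With high probability, every $j\in A$ has a density $\phi_j$ whose mean is $O(\log n)$. The conditional density of $h_j$ on $[-2\omega,2\omega]$ is then $(1+\tilde O(\omega))/(4\omega)$. When $|d_j|+s_j\le\omega/4$, comparing the lengths of the two intervals that define $Y_j$ gives
$$\mathbb EY_j=-\frac{\bar d_j}{2\omega}+\tilde O(\omega).$$

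We count the exceptions. By (9), $\sum_{j\in A^+} d_j^2\lesssim\eta^2k$, so $\tilde O(kn^{-4\kappa})$ neurons violate the first condition for being good. By (14), $\tilde O(kn^{-40\kappa})$ violate the second. By the density bound and Markov's inequality, $\tilde O(kn^{-20\kappa})$ violate the third. By Lemma A.2, $|B\setminus A|\lesssim kn^{-4\kappa}$.

By Hoeffding's inequality, $\sum_{j\in A^+}X_{jq}Y_j$ is within $\tilde O(\sqrt k)$ of its conditional mean. Together with (9) and (13), all errors in $\sqrt nZ_q$ add up to $\tilde O(kn^{-4\kappa})$. Since $k/\sqrt n\asymp rn^{3\kappa}$,
$$Z_q=\frac1{2\omega\sqrt n}\sum_{j\in A^+}X_{jq}\,\bar d_j+\tilde O(rn^{-\kappa}).\tag{15}$$

**Step 5: averaging over the orientation.** Now condition on the dither and on $g^\circ$. In unrotated coordinates, $(\tilde u_1,\tilde u_\infty)$ is a uniformly rotated pair in $(g^\circ)^\perp$. The Gaussian representation of a random two-frame gives $X_{jq}=\langle w_j,\xi_q\rangle+\tilde O(n^{-1/2})$. Here $\xi_1,\xi_\infty$ are standard Gaussian vectors in $(g^\circ)^\perp$ with correlation $\langle\tilde u_1,\tilde u_\infty\rangle$. By (8),
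$$d_j=\Lambda\langle w_j,g^\circ\rangle+\beta_p'\eta X_{jp},$$
with no second term when $p=2$. Substituting the Gaussian variables changes (15) by $\tilde O(\eta)$.

After this substitution, the Gaussian Poincaré inequality and $\|M\|\le C$ bound the variance of $\sum_jX_{jq}\bar d_j$ by $C\eta^2k$. Its fluctuations are therefore absorbed by the error in (15).

If $p=2$, the sum has mean zero. Then $Z_1,Z_\infty\lesssim rn^{-\kappa}$, and $\hat p=2$.

If $p\in\{1,\infty\}$, Gaussian integration by parts gives
$$Z_q=r\,\Omega\,\langle\tilde u_p,\tilde u_q\rangle+\tilde O(rn^{-\kappa}),\qquad\Omega=\frac{\beta_p'}{2n\omega}\sum_{j\in A^+}\|w_j^\perp\|^2\,\mathbb P(|d_j|<s_j).\tag{16}$$
Here $w_j^\perp$ is the component of $w_j$ orthogonal to $g^\circ$, and $\|w_j^\perp\|\asymp1$ by (R1) and (9).

It remains to bound $\Omega$ from below. By (R1), the set $J=\{j\in\mathcal L:a_j\ge c/\sqrt n,\ \phi_j(0)\ge c\}$ has at least $cn$ elements. Hence $|A\cap J|\ge cn\omega$ with high probability.

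Removing the $j$th term of $g^\circ$ changes it by $O(n^{-1/2})$ and makes it independent of $h_j$. Since $\mathbb P(j\in A)\le C\omega$ and $\|Mg^\circ\|\le C$, it follows that
$$\mathbb E\sum_{j\in A}\langle w_j,g^\circ\rangle^2\le C\omega .$$
By Markov's inequality, with high probability at least half of the neurons in $A\cap J$ satisfy $n\langle w_j,g^\circ\rangle^2\le\sqrt{\log\log n}$. For these, $s_j\ge c\eta$, and $d_j/\eta$ is Gaussian with variance $\asymp1$ and squared mean $O(\sqrt{\log\log n})$. Therefore
$$\Omega\ge e^{-C\sqrt{\log\log n}}\ge(\log n)^{-1/2}.$$
By (16) and (8), $Z_p$ exceeds both $\hat\Lambda/\log n$ and the other statistic. So $\hat p=p$. ∎

### A.5 Proof of Proposition 5.4

In (a), write $\varphi$ for the activation. The Hessian $W_1^\top\operatorname{diag}(a_j\varphi''(h_j))W_1$ has spectral norm $O(n^{-1/2})$ everywhere, with high probability. Hence $f(x')-f(x)=\lambda\|g\|^2+o(1)$. In (b), estimate (5) holds for every bounded $\delta$, so $f(x')-f(x)=\lambda\langle g,\nabla f(\tilde x)\rangle+o(1)$.

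Both inner products are quadratic forms in the random signs $a$. They converge to $2\,\mathbb E\varphi'(h)^2$ and $2\,\mathbb P(h>0,\tilde h>0)$ respectively, where $(h,\tilde h)$ is the limiting Gaussian pair of preactivations at $x$ and $\tilde x$. Both limits are positive.

In all three cases, fix $f$ and $\tilde x$, and let $\Psi$ be the map $x\mapsto x'$. It multiplies Gaussian measure locally by
$$J(x)=|\det\nabla\Psi(x)|\exp\big(-\langle x,\delta\rangle-\|\delta\|^2/2\big).$$
We claim that $\log J(x)$ is bounded in probability. First, $\|\delta\|=O(1)$ with high probability. Next, $\langle x,\nabla f(x)\rangle$ has bounded second moment, as one sees by averaging over $a$, and $\langle x,\nabla f(\tilde x)\rangle$ is conditionally Gaussian with bounded variance.

In (b) and (c), $\Psi$ is a translation on each of finitely many pieces, so the determinant is one almost everywhere. In (a), the Hessian has Frobenius norm $O(1)$, and its trace $\sum_ja_j\varphi''(h_j)\|w_j\|^2$ has bounded second moment. The log-determinant is therefore bounded in probability, which proves the claim.

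Let $\mathcal A$ and $\mathcal N$ be sets that may depend on $f$ and $\tilde x$, with $\Psi$ injective on $\mathcal A$. A change of variables gives
$$\mathbb P(x\in\mathcal A,\ x'\in\mathcal N)\le C\,\mathbb P(x\in\mathcal N)+\mathbb P(J(x)<1/C)\qquad\text{for every }C>0 .$$
So the left side tends to zero whenever $\mathbb P(x\in\mathcal N)$ does.

In (a) and (b), $\Psi$ is injective on $\mathbb R^n$ with high probability. Taking $\mathcal N=\{y:|F(f,y)-f(y)|>\varepsilon\}$ for any fixed $\varepsilon>0$ proves both statements.

In (c), let $\mathcal A$ be the set of signals that the given function recovers exactly. Then $\Psi$ is injective on $\mathcal A$. Let $\mathcal N$ be the set of inputs at which (2), with $\gamma=1/2$, gives $\hat\Lambda\|g'\|>1/2$. By Theorem 5.1, $\mathbb P(x\in\mathcal N)\to0$ and $\mathbb P(x'\in\mathcal N)\to1$. Hence $\mathbb P(x\in\mathcal A)\to0$. ∎
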